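\documentclass[a4paper]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\newtheorem{theor}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cF}{{\cal F}}

\begin{document}

\begin{center}
{\LARGE Minimax estimation of the mean function\\[3pt]
when the design depends on the curve}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Each of $N$ independent random curves is observed with noise at $n$ points. The points are drawn
from an unobserved density that changes from curve to curve and may depend on the whole curve in an
unknown way. The curves, the densities and the mean function have H\"older smoothness $\alpha$,
$\beta\ge\alpha-1$ and $s\ge\alpha$. For every polynomial growth of $n$, we find the minimax
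uniform risk for the mean up to a logarithmic factor. It is $\max_{k\ge0}(Nn^k)^{-1/(2+D_k)}$, with
explicit numbers $D_k$. The first two terms give the classical rate of functional data analysis. The
others are caused by the dependence, and they produce infinitely many phase transitions if
$\beta<\alpha$. We also find the exact exponent of the boundary between sparse and dense data. Above
it, the proposed estimator is asymptotically equivalent to the average of the unobserved curves. For
$s=2$ and $\alpha=\beta=1/2$, the boundary moves from $n=N^{1/4}$ to $n=N^{3/8}$.

\medskip
\textbf{Keywords:} functional data; mean function; informative design; uniform convergence;
minimax rate; phase transition; kernel estimator.

\medskip
\textbf{2020 Mathematics subject classification:} 62G08, 62C20, 62R10
\end{abstract}

\section{Introduction}

We study $N$ independent and identically distributed series of observations
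\begin{equation}\label{model}
X_{i,j}=f_j(z_{i,j})+\varepsilon_{i,j},\qquad i=1,\ldots,n,\quad j=1,\ldots,N,
\end{equation}
where $f_j$ are unobserved copies of a random function $f$ on $[0,1]$, $z_{i,j}$ are observed design
points, and $\varepsilon_{i,j}$ are centered errors. The aim is to estimate $\mu(t)=\E f(t)$
uniformly in $t$ when the design of a series depends on its curve. This happens, for example, when
patients see a doctor more often while they are unwell.

Earlier work falls into three groups. In the first, the design is independent of the curves. For
independent design points and a mean of smoothness $s$, the rate is then
\begin{equation}\label{classical}
N^{-1/2}+(Nn)^{-s/(2s+1)},
\end{equation}
up to logarithms in the uniform norm; see Cai and Yuan \cite{CY} and also \cite{KP,LH,ZW}. The data
are called dense when the first term dominates, that is, when $n\ge N^{1/(2s)}$. In the second group,
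the dependence is modelled. Either the intensity of visits is determined by observed quantities
\cite{LSR,SKY}, or a joint model is specified for the curve and the design \cite{DMS,GB}.

The third approach is that of Linke, Borisov, Ruzankin, Kutsenko, Yarovaya and Shalnova \cite{L22}
(see \cite{L24} for multivariate regression). They allow the curve to depend on the design in any
way, estimate each curve by a local linear fit weighted by the spacings of the design, and average
the fits. This estimator is uniformly consistent when every series fills $[0,1]$ densely enough. Its
error bound, however, contains the oscillation of a curve over the largest spacing, a term that does
not decrease with $N$. It is natural to ask how much of the gap between this bound and
(\ref{classical}) is a real cost of leaving the dependence unspecified.

The purpose of this paper is to answer that question when the points of each series are drawn
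independently from a random density, whose joint law with the curve is arbitrary. We know of no
published minimax rate for this model. It turns out that the bias can be made much smaller than the
oscillation of a curve between neighbouring points. The information needed for this comes from rare
clusters of points within a series, and each cluster size $k$ contributes its own term to the risk.

Section~2 gives the minimax rate and the estimator. Section~3 locates the boundary between sparse and
dense data. Section~4 compares the results and methods with earlier ones, and Section~5 lists what
remains open. All proofs are in Section~6.

\section{Main results}

Let $\|\cdot\|$ be the uniform norm on $[0,1]$. For $\alpha>0$ and $r=\lceil\alpha\rceil-1$, the
class $\cH(\alpha,L)$ consists of the functions $u$ with $\|u^{(i)}\|\le L$ for $0\le i\le r$ and
$|u^{(r)}(t)-u^{(r)}(t')|\le L|t-t'|^{\alpha-r}$. Fix $s\ge\alpha>0$, $\beta>0$, $L>1$ and
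$\sigma>0$. We state the assumptions for one series and omit the index $j$.

\medskip
$({\bf D})$ {\it There is an unobserved random probability density $p$ on $[0,1]$ such that, given
$(f,p)$, the points $z_1,\ldots,z_n$ are independent with density $p$.}

\medskip
$({\bf E})$ {\it Given the $\sigma$-field $\cF$ generated by $f,p,z_1,\ldots,z_n$, the errors satisfy
$\E_\cF\varepsilon_i=0$, $\E_\cF\varepsilon_i^2\le\sigma^2$ and
$\E_\cF\varepsilon_i\varepsilon_{i'}=0$ for $i\ne i'$.}

\medskip
$({\bf S})$ {\it Almost surely, $f\in\cH(\alpha,L)$, $p\in\cH(\beta,L)$ and $p\ge1/L$. Moreover,
$\mu\in\cH(s,L)$.}

\begin{rem}
Nothing else is assumed about the joint law of $f$ and $p$. The density may depend on the past and the
future of the curve, and on hidden traits of the subject. Condition $(E)$ is the error condition of
\cite{L22}, with $p$ added to the conditioning. If the points are recorded in increasing order, they
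should first be permuted at random.
\end{rem}

Let $R_{N,n}=\inf_{\widehat\mu}\sup\E\|\widehat\mu-\mu\|$, where the infimum is over all estimators
and the supremum is over all models satisfying $(D)$, $(E)$ and $(S)$. Put $D_0=0$, $D_1=1/s$ and,
for $k\ge2$,
\begin{equation}\label{Dk}
D_k=\max\big\{(k-2)x+\min(x,1/s)+y\big\},
\end{equation}
where the maximum is over the pairs $x,y\ge0$ such that
\begin{equation}\label{feas}
\alpha y+(k-1)\beta x\le1,\qquad(\alpha-\beta)x\le\alpha y,\qquad y\le\max(x,1/s).
\end{equation}
Note that $D_k\le1/\alpha+1/\beta$. Finally, set
\begin{equation}\label{rate}
r_{N,n}=\max_{k\ge0}\,(Nn^k)^{-1/(2+D_k)},\qquad
\rho(\gamma)=\min_{k\ge0}\frac{1+k\gamma}{2+D_k}.
\end{equation}

We fix an arbitrarily small $\gamma_0>0$. The letters $c$ and $C$ denote positive constants that
depend only on $\alpha,\beta,s,L,\sigma,\gamma_0$ and may change from line to line. The number $N$ is
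always assumed to exceed such a constant.

\begin{theor}\label{t1}
Let $\alpha\le\beta+1$. Then, for all $n\ge N^{\gamma_0}$,
$$
c\,r_{N,n}\le R_{N,n}\le r_{N,n}\log^CN .
$$
In particular, $R_{N,n}=N^{-\rho(\gamma)+o(1)}$ if $n=\lceil N^\gamma\rceil$ with $\gamma>0$. The
lower bound holds for all $\alpha$ and $\beta$, even for independent Gaussian errors and for
estimation of the single value $\mu(1/2)$.
\end{theor}

\begin{rem}
The condition $\alpha\le\beta+1$ is automatic for $\alpha\le1$, the H\"older range considered in
\cite{L22}. For smoother curves, it covers densities that are smooth functions of the curve
($\beta=\alpha$), or of the curve and its derivative ($\beta=\alpha-1$).
\end{rem}

\begin{cor}\label{c1}
{\rm(a)} If $\beta\ge\alpha$, then for all $k\ge1$
$$
D_k=\frac1s+\min\Big\{\frac{k-1}{\alpha+(k-1)\beta},\ \frac{1-\alpha/s}{\beta}\Big\}.
$$
{\rm(b)} If $\beta<\alpha$, then for all $k\ge2$ with $\alpha+(k-2)\beta\ge s$
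$$
D_k=\frac{k-\beta/\alpha}{\alpha+(k-2)\beta}.
$$
In this case, $\rho$ has infinitely many linear pieces, and $\rho(0+)=\beta/(2\beta+1)$ for every $s$.
\end{cor}

Thus, if $s=\alpha\le\beta$, the dependence costs at most a logarithmic factor. In every other case,
it costs a power of $N$ when $\gamma$ is small.

\begin{ex}\label{ex1}
Let $s=2$ and $\alpha=\beta=1/2$. Then $D_1=1/2$, $D_2=3/2$, $D_3=11/6$ and $D_k=2$ for $k\ge4$, which
gives
$$
\begin{array}{c|cccc}
\gamma&(0,\frac1{20}]&[\frac1{20},\frac2{17}]&[\frac2{17},\frac38]&[\frac38,\infty)\\[3pt]\hline
\rho(\gamma)\rule{0pt}{13pt}&(1+4\gamma)/4&6(1+3\gamma)/23&2(1+2\gamma)/7&1/2
\end{array}
$$
The classical sparse exponent $2(1+\gamma)/5$ does not occur at all.
\end{ex}

We now construct the estimator. It depends on a target accuracy $\eta\in[N^{-3/4},2^{-s}]$. Put
$$
\Lambda=\log_2(1/\eta),\qquad B=\eta^{1/s},\qquad\nu=\lfloor\log_2n\rfloor,\qquad
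M=\Big\lceil\frac{4}{\gamma_0\min(\beta,1)}\Big\rceil .
$$
Fix a bounded kernel $K$ supported in $[0,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for
$1\le i\le\lceil s\rceil+\lceil\beta\rceil$. For $h\le1/2$, let $K_h(t,z)=h^{-1}K((z-t)/h)$ if
$t\le1/2$, and $K_h(t,z)=h^{-1}K((t-z)/h)$ otherwise. For an integer {\it level} $l\ge1$, put
$$
p_l(t)=\int K_{2^{-l}}(t,z)p(z)\,dz,\qquad g_l(t)=\int K_{2^{-l}}(t,z)f(z)p(z)\,dz .
$$
From the series, take disjoint subsamples numbered $0,\ldots,M$, each of size
$\lfloor n/(M+1)\rfloor$. In any subsample, the averages $\widehat p_l(t)$ of $K_{2^{-l}}(t,z_i)$ and
$\widehat g_l(t)$ of $X_iK_{2^{-l}}(t,z_i)$ are unbiased for $p_l(t)$ and $g_l(t)$ given $(f,p)$.
Subsample $0$ is used only for the pilot estimator
$q=1/\max(\widehat p_{\lfloor\nu/4\rfloor},1/L)$ of $1/p$. Let
\begin{equation}\label{v}
v_\nu=1-qp_\nu,\qquad v_l=q(p_{l-1}-p_l)\quad(l>\nu),\qquad\mbox{so that}\qquad
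1=qp_l+\sum_{i=\nu}^lv_i\quad(l\ge\nu).
\end{equation}

We iterate the last identity along a tree. A {\it word} $w$ is a finite sequence of levels $\ge\nu$,
called letters, and $v^w$ is the product of the corresponding functions $v_i$. A letter is {\it fine}
if it exceeds $\nu$. Let $|w|$ be the sum and $m(w)$ the maximum of the fine letters of $w$; both are
$0$ if there are none. Call $w$ {\it open} if
\begin{equation}\label{open}
\alpha\,m(w)+\beta\big(|w|-m(w)\big)\le\Lambda,
\end{equation}
and {\it closed} otherwise. Put
$$
l(w)=\max\big\{\nu,\ \lfloor(\Lambda-\beta|w|)/\alpha\rfloor\big\}.
$$
The root of the tree is the empty word. An open word $w$ of length less than $M$ has the children
$wi$, $\nu\le i\le l(w)$. All other words in the tree are leaves. Denote by ${\cal I}$ the set of inner
vertices, by ${\cal C}$ the set of closed leaves, and by ${\cal O}$ the set of open leaves. For
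$w\in{\cal C}$, let $w'$ be $w$ with one occurrence of $m(w)$ deleted. Define
\begin{equation}\label{F}
F=\sum_{w\in{\cal I}}qg_{l(w)}\,v^w+\sum_{w\in{\cal C}}q\big(g_{m(w)-1}-g_{m(w)}\big)\,v^{w'} .
\end{equation}
Each summand has one factor involving $g$ and at most $M-1$ factors $v_i$. Estimate the first factor
from subsample $1$, and the others from subsamples $2,3,\ldots$, one subsample per factor. Call the
result $\widetilde f$, and put
$$
Y(t)=\int K_B(t,u)\widetilde f(u)\,du .
$$
Let $Y_j$ be this statistic for series $j$. Let $[\,\cdot\,]_T$ denote truncation to $[-T,T]$, and let
$t^*$ be the point nearest to $t$ in the grid of step $1/\lceil N^{1/\min(\alpha,1)}\rceil$ on $[0,1]$.
The estimator is
\begin{equation}\label{est}
\widehat\mu_\eta(t)=\frac1N\sum_{j=1}^N\big[Y_j(t^*)\big]_{N\eta}.
\end{equation}
We compare it with the unobserved average $\overline f_N=N^{-1}\sum_jf_j$. Put
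$V=\max_{k\ge1}n^{-k}\eta^{-D_k}$.

\begin{theor}\label{t2}
Let $(D)$, $(E)$ and $(S)$ hold, $\alpha\le\beta+1$ and $n\ge N^{\gamma_0}$. If
$\max(V,\eta^{2\alpha/s})\le N\eta^2$, then
$$
\E\|\widehat\mu_\eta-\overline f_N\|\le\eta\log^CN .
$$
\end{theor}

\begin{rem}
Fine letters correspond to bandwidths below $1/n$. So $\widetilde f$ is usually a poor estimator of its
own curve; it is useful because its bias is small. The second sum in (\ref{F}) matters when $p$ is
rougher than $f$. The fine oscillations of $fp$ are then almost those of $p$ multiplied by $f$, so one
observation can estimate the product of $f$ and an oscillation of $p$.
\end{rem}

\section{Estimating the mean function at the parametric rate}

The boundary between sparse and dense data is given by the exponent
$$
\gamma_*=\max_{k\ge1}\frac{D_k}{2k}.
$$

\begin{theor}\label{t3}
Let $\alpha\le\beta+1$.

{\rm(a)} Let $n\ge N^\gamma$ with $\gamma>\gamma_*$, and let $\eta=N^{-1/2-\delta}$ with $\delta>0$ small
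enough. Then $\sqrt N\,\E\|\widehat\mu_\eta-\overline f_N\|\to0$ uniformly over the models satisfying
$(D)$, $(E)$ and $(S)$. Consequently, $R_{N,n}\asymp N^{-1/2}$. For a fixed law of $f$, the process
$\sqrt N(\widehat\mu_\eta-\mu)$ converges weakly in the uniform norm to the centered Gaussian process
with the covariance of $f$.

{\rm(b)} If $n\le N^\gamma$ with $0<\gamma<\gamma_*$, then $R_{N,n}\ge N^{-1/2+\delta}$ for some
$\delta>0$ and all large $N$.

{\rm(c)} If $\beta\ge\alpha$, then
$$
\gamma_*=\max\Big\{\frac1{2s},\ \frac1{4s}+\frac1{4(\alpha+\beta)}\Big\}.
$$
\end{theor}

For $\beta\ge\alpha$, the classical boundary $N^{1/(2s)}$ therefore survives exactly when
$s\le\alpha+\beta$. Additional smoothness of the mean cannot lower the boundary below
$N^{1/(4\alpha+4\beta)}$.

\section{Comparison with some known approaches}

A smoother applied to the pooled observations estimates $\E f(t)p(t)/\E p(t)$. In general, this differs
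from $\mu(t)$, so such smoothers are inconsistent under $(D)$.

The estimator of \cite{L22} is consistent, and it does not need the conditional independence in $(D)$.
Its bandwidth must exceed the largest spacing, which is at least $1/(n+1)$. For $\alpha\le1$, the bound
of \cite[Theorem~1]{L22} on $\cH(\alpha,L)$ is therefore never of smaller order than $n^{-\alpha}$. In
Example~\ref{ex1}, it cannot give the parametric rate unless $n$ is at least of order $N$, while any
power above $N^{3/8}$ suffices for (\ref{est}). As $\gamma\to0$, its exponent tends to $0$, while
$\rho(\gamma)\to1/4$.

This gain requires some smoothness of $p$. Taking $x=y$ in (\ref{feas}) gives
$D_k\ge(k-1)/(\alpha+(k-1)\beta)$. Letting first $\beta\to0$ and then $k\to\infty$, we get
$\limsup_{\beta\to0}\rho(\gamma)\le\alpha\gamma$. So, without assumptions on the design beyond dense
filling, the term $n^{-\alpha}$ cannot be improved by a power of $n$, however smooth the mean is.

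Several ingredients of the proofs are known. The expansion of a reciprocal density around a pilot, with
unbiased estimation of the resulting products, comes from the higher order influence functions of
Robins, Li, Tchetgen and van der Vaart \cite{R08}. Indeed, for $N=1$ and $s=\infty$, the term $k=2$ in
(\ref{rate}) formally becomes the rate $n^{-2(\alpha+\beta)/(2\alpha+2\beta+1)}$ of \cite{R08,R09}.
Truncation by a weighted sum of levels is the hyperbolic cross idea; see \cite{Sm}. Our lower bound uses
mixtures that are independent over blocks, as in \cite{R09}, and moment matching, as in \cite{LNS}.
Related recent work treats a rough design density in variance estimation from one sample \cite{AL} and
average effects in nonlinear panels \cite{BDPW}. The new elements here are the stopping rule
(\ref{open}), with the second sum in (\ref{F}), and the two-scale mixtures that show this rule to be
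optimal.

\section{Conclusion}

When the design density may depend on the curve, the rate (\ref{classical}) is only the beginning of the
sequence in (\ref{rate}). The whole sequence determines the minimax exponent for every polynomial
sampling frequency. It also determines the frequency above which the mean can be estimated as if the
curves were fully observed.

We have not found the exact logarithmic factor in Theorem~\ref{t1}. For $\alpha>\beta+1$, we prove the
lower bound but not a matching upper bound. The estimator uses $\alpha$, $\beta$, $s$ and $L$, and we do
not know whether adaptation to them is possible.

\section{Proofs}

In Lemmas \ref{l1}--\ref{l4}, we assume $(D)$, $(E)$, $(S)$, $\alpha\le\beta+1$ and $n\ge N^{\gamma_0}$.
Let $\cG$ be the $\sigma$-field generated by $f$, $p$ and the design points of subsample $0$. Every
vertex of the tree has at most $1+\Lambda/\alpha$ children, and the depth is at most $M$. Hence the tree
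has at most $\log^CN$ vertices.

\begin{lem}\label{l1}
For $l\ge1$, we have $\|p_l-p\|\le C2^{-l\beta}$ and $\|g_l-fp_l\|\le C2^{-l\alpha}$. Every word of
length at most $M$ satisfies $\|v^w\|\le C2^{-\beta|w|}$. Every word of length $M$ satisfies
$\E|v^w(t)|^2\le CN^{-2}$.
\end{lem}

\begin{proof}
The first bound follows from Taylor's formula. Let $T_f$ and $T_p$ be the Taylor polynomials of $f$ and
$p$ at $t$, of degrees $\lceil\alpha\rceil-1$ and $\lceil\beta\rceil-1$. The difference
$g_l(t)-f(t)p_l(t)$ is the integral of $K_{2^{-l}}(t,\cdot)$ against
$$
(f-f(t))p=(T_f-f(t))T_p+(f-T_f)T_p+(f-f(t))(p-T_p).
$$
The first term is a polynomial vanishing at $t$, and the kernel annihilates it. On the support of the
kernel, the other terms are $O(2^{-l\alpha})$ and $O(2^{-l(\min(\alpha,1)+\beta)})$. Since
$\min(\alpha,1)+\beta\ge\alpha$, the second bound follows.

As $0<q\le L$, we have $\|v_\nu\|\le C$, and $\|v_l\|\le C2^{-l\beta}\le Cn^{-\beta}$ for $l>\nu$. This
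gives the third bound. Since $p\ge1/L$,
$$
|v_\nu|\le L|\widehat p_{\lfloor\nu/4\rfloor}-p|+L|p-p_\nu| .
$$
Given $(f,p)$, the pilot $\widehat p_{\lfloor\nu/4\rfloor}(t)$ has bias $O(n^{-\beta/4})$ and is an average
of independent terms bounded by $Cn^{1/4}$. By Hoeffding's inequality, the $L_{2M}$ norm of $v_\nu(t)$ is
at most $Cn^{-\min(\beta,1)/4}\le CN^{-1/M}$. The same is true of $v_l(t)$ for $l>\nu$. H\"older's
inequality gives the last bound.
\end{proof}

\begin{lem}\label{l2}
For every $t$, we have $\E_\cG\widetilde f(t)=F(t)$ and $\E(F(t)-f(t))^2\le\eta^2\log^CN$.
\end{lem}

\begin{proof}
The statistic $\widetilde f(t)$ is linear in the responses, with weights depending only on the design. By
$(E)$, we may replace $X_i$ with $f(z_i)$ when computing its mean. The factors of each product are then
independent and unbiased given $\cG$. This proves the first claim.

By (\ref{v}), for $w\in{\cal I}$ the function $v^w$ equals $qp_{l(w)}v^w$ plus the sum of $v^{wi}$ over the
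children of $w$. Starting from the root, we obtain
$$
1=\sum_{w\in{\cal I}}qp_{l(w)}v^w+\sum_{w\in{\cal C}\cup{\cal O}}v^w .
$$
Multiply this by $f$ and subtract it from (\ref{F}). With $e_l=g_l-fp_l$, the result is
$$
F-f=\sum_{w\in{\cal I}}qe_{l(w)}v^w+\sum_{w\in{\cal C}}q\big(e_{m(w)-1}-e_{m(w)}\big)v^{w'}
-f\sum_{w\in{\cal O}}v^w .
$$
Apply Lemma~\ref{l1}. A term of the first sum is at most $C2^{-\alpha l(w)-\beta|w|}\le C\eta$ in absolute
value, by the definition of $l(w)$. A term of the second is at most
$C2^{-\alpha m(w)-\beta(|w|-m(w))}\le C\eta$, because $w$ is closed. Open leaves have length $M$, so a term
of the third has $L_2$ norm at most $C/N\le C\eta$.
\end{proof}

\begin{lem}\label{l3}
Let $w$ be open and $\nu\le i\le l(w)$. For every nonempty subcollection $S$ of the letters of $wi$, counted
with multiplicity,
\begin{equation}\label{cost}
\min\big(1,\,2^{-\max S}/B\big)\prod_{l\in S}\frac{2^l}{n}\le V .
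\end{equation}
\end{lem}

\begin{proof}
Recall that $2^\nu\le n$. If no letter of $S$ is fine, the left side is at most
$1/(nB)=n^{-1}\eta^{-D_1}$. Otherwise, deleting the letters equal to $\nu$ does not decrease it. So let $S$
consist of $k\ge1$ fine letters $\Lambda x_0,\ldots,\Lambda x_{k-1}$. The left side of (\ref{cost}) equals
$n^{-k}\eta^{-\Sigma}$, where
$$
\Sigma=\sum_ex_e-\big(\max_ex_e-1/s\big)_+ .
$$
We show that $\Sigma\le D_k$. This is clear for $k=1$. For $k\ge2$, let $x_0$ correspond to the last letter
$i$ if that letter belongs to $S$, and to the largest letter of $S$ otherwise. Let $x$ be the arithmetic mean
of $x_1,\ldots,x_{k-1}$.

Deleting letters does not increase the left side of (\ref{open}). Hence
\begin{equation}\label{ab}
\alpha x_0+(k-1)\beta x\le1,\qquad(\alpha-\beta)x+(k-1)\beta x\le1 .
\end{equation}
Indeed, the first inequality follows from $\nu<i\le l(w)$ if the last letter belongs to $S$, and from
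(\ref{open}) otherwise. For $\alpha\ge\beta$, the second follows from (\ref{open}) applied to the letters
$\Lambda x_1,\ldots,\Lambda x_{k-1}$, whose maximum is at least $\Lambda x$. For $\alpha<\beta$, it follows from
the first.

Put $u=\max(x,1/s)$ and $y=\min\{(1-(k-1)\beta x)/\alpha,\,u\}$. By (\ref{ab}), the pair $(x,y)$ satisfies
(\ref{feas}), and $y\ge\min(x_0,u)$. Therefore
$$
\Sigma\le(k-1)x+x_0-\max(x_0,u)+1/s=(k-2)x+\min(x,1/s)+\min(x_0,u)\le D_k .\qedhere
$$
\end{proof}

\begin{lem}\label{l4}
For every $t$, we have ${\rm Var}_\cG Y(t)\le V\log^CN$.
\end{lem}

\begin{proof}
Write $Y(t)=\sum_iW_iX_i$, where the weights $W_i$ depend only on the design. By $(E)$,
$$
{\rm Var}_\cG Y(t)\le{\rm Var}_\cG\sum_iW_if(z_i)+\sigma^2\E_\cG\sum_iW_i^2 .
$$
Equality holds if the errors have variance $\sigma^2$ and are independent of each other and of $\cF$. So we
may assume this. It suffices to treat one summand $\Pi=\prod_eZ_e$ of $\widetilde f$. Its factors are now
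independent given $\cG$. Their levels $l_e$ are the letters of $w\,l(w)$ if $w\in{\cal I}$, and the letters of
$w$ if $w\in{\cal C}$. In both cases, Lemma~\ref{l3} applies to them.

Up to an additive constant, $Z_e(u)$ is an average of the terms $\kappa(u,z_i)$ or $X_i\kappa(u,z_i)$, where
$\kappa$ is $\cG$-measurable and $|\kappa(u,z)|\le C2^{l_e}I(|z-u|\le2^{1-l_e})$. Consequently,
$$
|\E_\cG Z_e(u)|\le C,\qquad
|{\rm Cov}_\cG(Z_e(u),Z_e(u'))|\le\frac Cn\Big(1+2^{l_e}I\big(|u-u'|\le2^{2-l_e}\big)\Big).
$$
Expanding $\prod_e\E_\cG Z_e(u)Z_e(u')$ and subtracting the product of the means gives
$$
|{\rm Cov}_\cG(\Pi(u),\Pi(u'))|\le\frac Cn+C\sum_{S\ne\emptyset}I\big(|u-u'|\le2^{2-\max S}\big)
\prod_{l\in S}\frac{2^l}n ,
$$
where $S$ runs over the subcollections of the levels. Integrate this against $|K_B(t,u)K_B(t,u')|$. The
indicator contributes at most $C\min(1,2^{-\max S}/B)$. By Lemma~\ref{l3} and the inequality $1/n\le V$, the
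integral is at most $CV$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Smoothing with $K_B$ changes $\mu$ by at most $CB^s=C\eta$, and it changes $f$ by at most
$CB^\alpha=C\eta^{\alpha/s}$. Lemmas \ref{l2} and \ref{l4} therefore give
$$
|\E Y(t)-\mu(t)|\le\eta\log^CN,\qquad
\E(Y(t)-f(t))^2\le(V+\eta^{2\alpha/s})\log^CN\le2N\eta^2\log^CN .
$$
Let $T=N\eta$, so that $T\ge2L$. Since $|f|\le L$,
$$
\big|[Y]_T-f\big|\le\min(|Y-f|,2T),\qquad\big|[Y]_T-Y\big|\le2(Y-f)^2/T .
$$
Thus, at each grid point, the variables $[Y_j]_T-f_j$, $j\le N$, are independent and bounded by $2N\eta$. Their
means are at most $\eta\log^CN$ in absolute value, and their second moments are at most $N\eta^2\log^CN$. The
grid has at most $N^C$ points. By Bernstein's inequality and the union bound, the expected maximum of
$|\widehat\mu_\eta-\overline f_N|$ over the grid is at most $\eta\log^CN$. Finally,
$|\overline f_N(t)-\overline f_N(t^*)|\le L/N$.
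\end{proof}

For the lower bound, we need a family of mixtures. Fix an integer $d\ge1$ and an integer $r_0\ge3$ with
$2\alpha r_0\ge1+1/\gamma_0$. There is a random variable $\xi\in[-1,1]$ with $\E\xi>0$ and $\E\xi^r=0$ for all odd
$r$ such that $3\le r<r_0$. To obtain it, take distinct $u_1,\ldots,u_{r_0}\in(0,1]$, solve the Vandermonde
system $\sum_ic_iu_i^{2e-1}=I(e=1)$, $1\le e\le r_0$, and put a mass proportional to $|c_i|$ at
$u_i\,{\rm sign}\,c_i$.

A {\it layout} with scales $h,b>0$ consists of the following objects:
\begin{itemize}
\item finitely many disjoint intervals in $[0,1]$ of length at most $1/n$, called blocks;
\item in each block, finitely many disjoint intervals $\Delta$ of length at most $h$, called cells, with numbers
$\tau_\Delta\in[0,1]$ (a cell is {\it active} if $\tau_\Delta\ne0$);
\item a function $\psi$, $|\psi|\le1$, that vanishes outside the cells and has zero integral over each cell;
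\item a function $\varphi$, $|\varphi|\le1$, that vanishes outside the blocks and is nonzero on a set of measure at
most $b$ in each block.
\end{itemize}
Independently for each block, draw a symmetric sign $\varkappa$ and an independent copy of $\xi$. Given these, draw
independent angles $\theta_\Delta\in[0,2\pi)$ for the cells of the block, with densities
$(1+\tau_\Delta\varkappa\cos(d\theta))/(2\pi)$. For $a,A\in(0,1/2]$, set
\begin{equation}\label{mix}
p=1-a\psi\cos\theta_\Delta\ \mbox{ on a cell }\Delta,\qquad f=\pm A\xi\varkappa\varphi/p\ \mbox{ on a block},
\end{equation}
with $p=1$ outside the cells and $f=0$ outside the blocks. Let the errors be $N(0,\sigma^2)$, independent of each
other and of everything else. Denote by $P_\pm$ the two laws of one series. Their mean functions vanish outside the
cells, and on a cell they are
\begin{equation}\label{mean}
\mu_\pm=\pm Aa^d\,\E\xi\cdot\tau_\Delta\,\varphi\,\psi^d\,\Gamma(a\psi),\qquad
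\Gamma(u)=\frac1{2\pi u^d}\int_0^{2\pi}\frac{\cos(d\theta)}{1-u\cos\theta}\,{\rm d}\theta .
\end{equation}
Expansion in powers of $u$ shows that $\Gamma$ is analytic for $|u|<1$ and that $\Gamma(0)=2^{-d}$. We write
$H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{lem}\label{l5}
If a layout has $J$ active cells, then
$$
H^2(P_+,P_-)\le C\big((Aa^d)^2Jn^{d+1}h^db+nA^{2r_0}\big),
$$
where $C$ depends only on $d$ and $\sigma$.
\end{lem}

\begin{proof}
The integral of $p$ over a block equals its length. So the allocation of the $n$ points to the blocks is independent
of $(f,p)$ and has the same law as for a uniform design. Given the allocation, the data in different blocks are
independent, and the data outside the blocks have the same law under $P_+$ and $P_-$. Since $H^2$ is subadditive on
products, it suffices to add the expected conditional values of $H^2$ over the blocks. Empty blocks contribute zero.

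Consider a block with $m\ge1$ observations. Take as the reference measure the law of independent uniform points
$z_i$ in the block and independent $N(0,\sigma^2)$ responses $X_i$. The two densities are
$\ell_\pm=\E\Psi(\pm A\xi\varkappa)$. Here the expectation is over $\xi$, $\varkappa$ and the angles, and
$$
\Psi(\zeta)=\prod_{i=1}^mp(z_i)\exp\Big\{\frac{\zeta X_iu_i-\zeta^2u_i^2/2}{\sigma^2}\Big\},\qquad
u_i=\frac{\varphi(z_i)}{p(z_i)} .
$$
We have $1/2\le p\le3/2$ and $|u_i|\le2$. Put $Q=(2e^{2/\sigma^2})^m\exp(2\sigma^{-2}\sum_i|X_i|)$. Then
$|\Psi|\le Q$ on the complex unit disc, and $\Psi\ge1/Q$ on $[-1,1]$. Hence $\ell_\pm\ge1/Q$, and the Taylor
coefficients $\Psi_r$ of $\Psi$ are bounded by $Q$. The variable $\xi$ is independent of $\varkappa$ and of the
angles. Therefore
$$
|\ell_+-\ell_-|=2\Big|\sum_{r\ {\rm odd}}A^r\,\E\xi^r\,\E(\varkappa\Psi_r)\Big|
\le2A|\E(\varkappa\Psi_1)|+4QA^{r_0}.
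$$
In the first coefficient, the denominator of $u_i$ cancels:
$$
\Psi_1=\sigma^{-2}\sum_iX_i\varphi(z_i)\prod_{i'\ne i}p(z_{i'}).
$$
Expand each product using (\ref{mix}). The moment $\E(\cos^r\theta_\Delta\mid\varkappa)$ does not depend on
$\varkappa$ if $r<d$ or $\tau_\Delta=0$. So a term contributes to $\E(\varkappa\Psi_1)$ only if it has at least $d$
factors $a\psi\cos\theta_\Delta$ from one active cell. Let ${\cal E}$ be the event that $d$ of the points lie in one
active cell of the block and another point lies in the part of the block where $\varphi\ne0$. Then
$$
|\E(\varkappa\Psi_1)|\le\sigma^{-2}\sum_i|X_i|\,2^ma^dI({\cal E})\le Qa^dI({\cal E}).
$$
Use the inequality $(\sqrt{\ell_+}-\sqrt{\ell_-})^2\le Q(\ell_+-\ell_-)^2$ and integrate over the responses. With a
constant $C_1\ge1$ depending on $\sigma$, the contribution of the block is at most
$$
\E\Big[C_1^m\big((Aa^d)^2I({\cal E})+A^{2r_0}I(m\ge1)\big)\Big],
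$$
where the expectation is now over $n$ independent uniform points in $[0,1]$. If the block has $J'$ active cells, a
union bound over the cell and the $d+1$ points gives
$$
\E\,C_1^mI({\cal E})\le J'n^{d+1}h^db\,C_1^{d+1}(1+C_1/n)^n\le CJ'n^{d+1}h^db .
$$
In the same way, $\E\,C_1^mI(m\ge1)$ is at most $Cn$ times the length of the block. Summation over the blocks
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Put $\eta=r_{N,n}$, so that $N^{-1/2}\le\eta\le N^{-c}$. By (\ref{rate}),
\begin{equation}\label{eta}
n^{-k}\eta^{-D_k}\le N\eta^2\quad\mbox{for all }k\ge0,\quad\mbox{with equality for some }k.
\end{equation}

{\it Upper bound.} By (\ref{eta}), Theorem~\ref{t2} applies. By Hoeffding's inequality, the process
$\sqrt N(\overline f_N-\mu)$ has sub-Gaussian values with parameter $C$ and sub-Gaussian increments with parameter
$C|t-t'|^{\min(\alpha,1)}$. Dudley's entropy bound shows that it is tight in $C[0,1]$ and that
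\begin{equation}\label{dud}
\E\|\overline f_N-\mu\|\le CN^{-1/2}.
\end{equation}
This proves the upper bound.

{\it Lower bound.} By Le Cam's two-point bound \cite[Chapter~2]{Ts}, it suffices to find two admissible models with
\begin{equation}\label{goal}
H^2(P_+,P_-)\le C/N,\qquad|\mu_+(1/2)-\mu_-(1/2)|\ge c\eta .
\end{equation}
Indeed, the two error probabilities of any test based on $N$ series then add up to at least
$\frac12(1-C/(2N))^{2N}\ge c$.

Fix $k$ giving equality in (\ref{eta}). Then $n^k\le\eta^{-D_k}\le N^C$, so $k\le C$, and constants may depend on $k$.
Let $B=\eta^{1/s}$, and let $c_0>0$ be a small constant. Fix a smooth function $\chi$ with values in $[0,1]$ that equals
$1$ on $[-1,1]$ and vanishes outside $[-2,2]$. We shall use the elementary fact that, for $h\le1$ and any exponent
$\alpha>0$,
\begin{equation}\label{interp}
\|u^{(i)}\|\le Gh^{-i}\ \ (0\le i\le\lceil\alpha\rceil)\quad\mbox{implies}\quad u\in\cH(\alpha,2Gh^{-\alpha}).
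\end{equation}

For $k\le1$, take $p\equiv1$ and Gaussian errors. If $k=0$, let $f$ be a constant random sign with mean
$\pm N^{-1/2}$. If $k=1$, let $f(z)=\pm c_0\eta\chi((z-1/2)/B)$; then $H^2\le Cn\eta^2B=C/N$. In both cases,
(\ref{goal}) holds.

{\it Choice of scales.} Let $k\ge2$, and let $(x,y)$ attain the maximum in (\ref{Dk}). If $k=2$ and $x>\max(y,1/s)$,
replace $x$ with $\max(y,1/s)$. This preserves (\ref{feas}) and the value. Thus, for $k=2$, we may assume that $x>1/s$
implies $x=y$.

We claim that $D_k-D_{k-1}\le\min(x,y)$. For $k\ge3$, both $(x,y)$ and $(x,x)$ satisfy (\ref{feas}) with $k-1$ in place
of $k$, and they give the values $D_k-x$ and $D_k-y$. For $k=2$, we have $D_2-y\le1/s$ and
$D_2\le\min(x,1/s)+\max(x,1/s)=x+1/s$. This proves the claim. Comparing the indices $k$ and $k-1$ in (\ref{eta}) gives
$\eta^{D_k-D_{k-1}}\le1/n$. Hence the numbers
$$
h=\eta^x,\qquad b=\eta^y
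$$
are at most $1/n$. Put $d=k-1$. Conditions (\ref{feas}) and the equality in (\ref{eta}) become
\begin{equation}\label{scales}
\eta\le b^\alpha h^{d\beta},\qquad b^\alpha h^\beta\le h^\alpha,\qquad b\ge\min(h,B),\qquad
N\eta^2n^{d+1}h^{d-1}\max(h,B)\,b=1 .
\end{equation}
In (\ref{mix}), take $a=c_0h^\beta$ and $A=c_0\eta h^{-d\beta}$. Then
$$
Aa^d=c_0^k\eta,\qquad A\le c_0b^\alpha,\qquad Aa\le c_0^2h^\alpha .
$$

The layouts below have $J\le C\max(h,B)/h$ active cells. Since $nA^{2r_0}\le n^{1-2\alpha r_0}\le1/N$,
Lemma~\ref{l5} and (\ref{scales}) give $H^2(P_+,P_-)\le C/N$. In these layouts, $\psi$ and $\varphi$ are smooth, they
vanish near the ends of the cells and of the blocks respectively, and $\|\psi^{(i)}\|\le C_ih^{-i}$,
$\|\varphi^{(i)}\|\le C_ib^{-i}$. By (\ref{interp}), $p-1\in\cH(\beta,Cc_0)$. Applying (\ref{interp}) to each term of
$f=\pm A\xi\varkappa\{\varphi+\varphi(1/p-1)\}$, we find that $f\in\cH(\alpha,G)$ with
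$$
G=CAb^{-\alpha}+CAa\min(h,b)^{-\alpha}\le Cc_0 .
$$
So, for small $c_0$, the functions $f$ and $p$ satisfy $(S)$. It remains to give layouts for which
$\|\mu_\pm^{(i)}\|\le C_ic_0\eta B^{-i}$ and $\mu_+(1/2)\ge c\eta$. The first property implies $\mu_\pm\in\cH(s,L)$ by
(\ref{interp}).

Fix smooth functions $\varphi_0\ge0$ and $\psi_0$, bounded by $1$ in absolute value, with compact supports in $(0,1)$
and equal to $1$ at $1/2$. We require $\int\psi_0=0$ and $\int\psi_0^r>0$ for all integers $r\ge2$. For example, $\psi_0$
may be a nonnegative bump minus two disjoint translates of half that bump.

{\it Case $h\ge B$.} Then $b\ge B$ as well. Take one block of length $\max(h,b)$ and one cell of length $h$, both
centered at $1/2$. Let $\tau_\Delta=1$ and
$$
\varphi(z)=\varphi_0\big(\tfrac12+(z-\tfrac12)/b\big),\qquad\psi(z)=\psi_0\big(\tfrac12+(z-\tfrac12)/h\big).
$$
Both required properties follow from (\ref{mean}), since $\Gamma(a)\to2^{-d}$.

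{\it Case $h<B$.} Then $b\ge h$. Extend $\varphi_0$ and $\psi_0$ with period $1$. If $d=1$, then $b=h$; we put
$\lambda=1$ and use $\psi_0$ in place of $\varphi_0$. If $d\ge2$, put $\lambda=\lceil\lambda_0b/h\rceil$, where
$\lambda_0\ge1$ is a large constant. In both cases,
\begin{equation}\label{corr}
\int_0^1\varphi_0(u)\psi_0^d(\lambda u)\,du\ge c .
\end{equation}
For $d\ge2$, this holds because the integral tends to $\int_0^1\varphi_0\int_0^1\psi_0^d>0$ as $\lambda\to\infty$.

For $U\in[0,b)$, take as blocks the intervals $U+b[i,i+1)$, $i\in{\mathbb Z}$, that lie in $[0,1]$. Divide each into
$\lambda$ cells of length $h'=b/\lambda\in[ch,h]$. On the blocks, put
$$
\varphi(z)=\varphi_0((z-U)/b),\qquad\psi(z)=\psi_0((z-U)/h'),\qquad
\tau_\Delta=\chi((e_\Delta-1/2)/B),
$$
where $e_\Delta$ is the left end of $\Delta$. There are at most $CB/h$ active cells. Now draw $U$ uniformly,
independently for each series. The bound on $H^2$ is preserved, because $H^2$ is jointly convex.

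Let $\{\cdot\}$ denote the fractional part. If $|z-1/2|\le3B$, then $z$ lies in a block, the variable $u=\{(z-U)/b\}$ is
uniform, and the cell of $z$ has left end $z-h'\{\lambda u\}$. Averaging (\ref{mean}) gives
$$
\mu_\pm(z)=\pm c_0^k\eta\,\E\xi\int_0^1\varphi_0(u)\,\psi_0^d(\lambda u)\,\Gamma\big(a\psi_0(\lambda u)\big)\,
\chi\Big(\frac{z-1/2-h'\{\lambda u\}}B\Big)\,du .
$$
For other $z$, both sides vanish. The variable $z$ enters only through $\chi$, so
$\|\mu_\pm^{(i)}\|\le C_ic_0\eta B^{-i}$. At $z=1/2$, the last factor equals $1$. Since $\Gamma(a\psi_0)=2^{-d}+O(a)$ and
$a\to0$, inequality (\ref{corr}) gives $\mu_+(1/2)\ge c\eta$. This proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
(a) The case $k=1$ is trivial. For $k\ge2$, let $u=\max(x,1/s)\ge y$. The expression in (\ref{Dk}) equals
$1/s+(k-1)x-(u-y)$. By (\ref{feas}) and $\alpha\le\beta$,
$$
(k-1)x-(u-y)\le\min\{(k-1)u,\ (1-\alpha u)/\beta\}.
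$$
Maximizing the right side over $u\ge1/s$ gives the stated value. It is attained at
$y=\max\{1/s,\,1/(\alpha+(k-1)\beta)\}$ and $x=(1-\alpha y)/((k-1)\beta)$.

(b) The first two conditions in (\ref{feas}) give $x\le x_k:=1/(\alpha+(k-2)\beta)$. So, for every $k\ge2$,
$$
D_k\le\frac1\alpha+(k-1)\Big(1-\frac\beta\alpha\Big)x_k=\frac{k-\beta/\alpha}{\alpha+(k-2)\beta}<\frac1\beta .
$$
If $x_k\le1/s$, the first inequality is an equality, attained at $x=x_k$, $y=(1-\beta/\alpha)x_k$. Thus
$\sup_kD_k=1/\beta$, and the supremum is not attained. It follows that $\rho(0+)=\beta/(2\beta+1)$, while each of the
linear functions in (\ref{rate}) takes a larger value at $0$. So $\rho$ is not the minimum of finitely many of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
In (a) and (b), we take $\gamma_0\le\gamma$.

(a) We have $D_k\le2k\gamma_*$. For small $\delta$ and all $k\ge1$, it follows that
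$$
n^{-k}\eta^{-D_k}\le N^{-k(\gamma-(1+2\delta)\gamma_*)}\le N^{-2\delta}=N\eta^2,\qquad
\eta^{2\alpha/s}\le N^{-\alpha/s}\le N\eta^2 .
$$
Theorem~\ref{t2} gives the first claim. The second follows from (\ref{dud}) and the lower bound in Theorem~\ref{t1}. The
third follows from the finite-dimensional central limit theorem and the tightness noted before (\ref{dud}).

(b) The risk $R_{N,n}$ does not increase with $n$, because observations may be discarded. Hence
$R_{N,n}\ge cN^{-\rho(\gamma)}$. Some $k$ satisfies $2k\gamma<D_k$, so $\rho(\gamma)<1/2$.

(c) For $k\ge2$ and $\beta\ge\alpha$, we have $(k-1)/(\alpha+(k-1)\beta)\le k/(2\alpha+2\beta)$. By
Corollary~\ref{c1}(a),
$$
\frac{D_k}{2k}\le\frac1{4s}+\frac1{4(\alpha+\beta)} .
$$
If $s\ge\alpha+\beta$, equality holds for $k=2$. Otherwise, the right side is less than $1/(2s)=D_1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} P. M. Aronow, P. Lopatto. Nearly-minimax variance estimation under rough random design.
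arXiv:2607.13170, 2026.

\bibitem{BDPW} J. Beyhum, G. Dhaene, C. Pakel, M. Weidner. Approximate operator inversion for average effects in
nonlinear panel models. arXiv:2605.05037, 2026.

\bibitem{CY} T. T. Cai, M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data:
phase transition. {\it Ann. Statist.} 39 (2011), 2330--2355.

\bibitem{DMS} P. J. Diggle, R. Menezes, T.-L. Su. Geostatistical inference under preferential sampling.
{\it J. R. Stat. Soc. Ser. C} 59 (2010), 191--232.

\bibitem{GB} D. Gervini, T. J. Baur. Joint models for grid point and response processes in longitudinal and functional
data. arXiv:1705.06259, 2017.

\bibitem{KP} O. Kassi, V. Patilea. Optimal inference for the mean of random functions. arXiv:2504.11025, 2025.

\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function.
{\it Probab. Theory Related Fields} 113 (1999), 221--253.

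\bibitem{LH} Y. Li, T. Hsing. Uniform convergence rates for nonparametric regression and principal component analysis in
functional/longitudinal data. {\it Ann. Statist.} 38 (2010), 3321--3351.

\bibitem{LSR} H. Lin, D. O. Scharfstein, R. A. Rosenheck. Analysis of longitudinal data with irregular, outcome-dependent
follow-up. {\it J. R. Stat. Soc. Ser. B} 66 (2004), 791--813.

\bibitem{L22} Yu. Linke, I. Borisov, P. Ruzankin, V. Kutsenko, E. Yarovaya, S. Shalnova. Universal local linear kernel
estimators in nonparametric regression. arXiv:2207.00786, 2022.

\bibitem{L24} Yu. Linke, I. Borisov, P. Ruzankin, V. Kutsenko, E. Yarovaya, S. Shalnova. Multivariate universal local
linear kernel estimators in nonparametric regression: uniform consistency. {\it Mathematics} 12 (2024), 1890.

\bibitem{R08} J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of
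nonlinear functionals. {\it IMS Collections} 2 (2008), 335--421.

\bibitem{R09} J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates.
{\it Electron. J. Stat.} 3 (2009), 1305--1321.

\bibitem{SKY} P. Sang, D. Kong, S. Yang. Functional principal component analysis with informative observation times.
arXiv:2203.14760, 2022.

\bibitem{Sm} S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions.
{\it Dokl. Akad. Nauk SSSR} 148 (1963), 1042--1045.

\bibitem{Ts} A. B. Tsybakov. {\it Introduction to Nonparametric Estimation.} Springer, 2009.

\bibitem{ZW} X. Zhang, J.-L. Wang. From sparse to dense functional data and beyond. {\it Ann. Statist.} 44 (2016),
2281--2321.

\end{thebibliography}

\end{document}
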